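\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{definition}{{\sc Definition}}
\newcommand{\ecats}{\texttt{ECATS}\xspace}

\title{\bf A Short Proof that Egalitarian and Congestion Aware Slot Allocation is Strongly Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the main result of Dixit, Shakya, Jakhar and Nath on the airport slot mechanism \ecats: it is (a) truthful in dominant strategies, (b) individually rational, and (c) computable, payments included, by a combinatorial strongly polynomial algorithm. The original analysis uses total unimodularity and a reduction to $b$-matching. We replace both by one induction on the number of flights. Before a flight is added, we raise every slot price until somebody becomes indifferent. The new flight can then take whichever slot it prefers. This solves the integer allocation problem for arbitrary congestion thresholds. For integer thresholds, it also shows that the linear relaxation has an integral optimum. The original analysis uses this last condition tacitly, and we show that it cannot be dropped.
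\end{abstract}

\smallskip \noindent
{\bf Keywords:} slot allocation, congestion, equilibrium prices, affine maximizer, strongly polynomial algorithm.

\section{Introduction}

A busy airport receives more requests to land and take off than it can serve, and delays build up well before its runways are full. A planner who rations this capacity has to weigh the value of each flight against the congestion it causes. The planner may also wish to protect services to remote cities, and must rely on valuations that only the airlines know.

\citet{dixit2021} meet these goals with the Egalitarian and Congestion Aware Truthful Slot allocation (\ecats) mechanism.\footnote{A journal version is \citet{dixit2023}. Our comparisons refer to the 2021 text.} It maximizes a weighted sum of valuations minus a congestion penalty. Its incentive properties are those of any affine maximizer \citep{roberts1979}, so the substance of their main theorem is computational. Their analysis has two parts. They prove the constraint matrix totally unimodular with the criterion of \citet{ghouila1962}, and deduce that the linear relaxation has an integral optimum. They then build an auxiliary graph, show by a case analysis that its optimal $b$-matchings correspond to optimal allocations, and invoke the algorithm of \citet{anstee1987}. \citet{mehta2020} use the same two tools for a landing slot market without a congestion penalty.

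A textbook alternative is to split each slot into unit places, each charged its marginal congestion cost \citep[Chapter~14]{ahuja1993}. \citet{su2024} use this device, together with total unimodularity, for vertiport reservations. It shortens the reduction, but the algorithm and the integrality theorem must still be imported from matching or flow theory.

\subsection*{Our Contributions}
We prove the results directly on the slots, with no reduction and no quoted theorem. The proof has two ingredients.
\begin{itemize}
\item A one-line identity shows that an allocation supported by prices is optimal (Lemma~\ref{lem:optimal}).
\item After $n$ price rises, where $n$ is the number of slots, such an allocation can absorb one more flight (Lemma~\ref{lem:insert}).
\end{itemize}
Integrality for integer thresholds (Theorem~\ref{thm:integral}) and strong polynomiality for all thresholds (Theorems~\ref{thm:allocation} and~\ref{thm:main}) both follow at once.

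The ideas behind these lemmas are classical. Supporting prices come from the assignment game of \citet{shapley1971}, and rising prices from the Hungarian method \citep{kuhn1955} and the auction of \citet{demange1986}. \citet{ashlagi2018} maintain such prices as buyers arrive. In the language of flows, our step is a shortest augmenting path computation \citep{tomizawa1971,edmonds1972}, with the algorithm of \citet{dijkstra1959} run backwards from the spare capacity. The closest procedures are those of \citet{mehta2020} and \citet{kern2016}. Once a matching algorithm has found the optimum, they \emph{lower} prices until indifferences link every slot to one of price zero. We \emph{raise} prices in the same manner, and this makes the matching algorithm unnecessary.

What we contribute is this arrangement of the proof. Each price rise is the largest one that preserves the invariant, so the invariant needs no separate verification. Each rise settles one slot, so the number of rises is evident. The new flight takes no part in the rises, and there is no search from it for a free place. The congestion penalty enters as one upper bound on each price.

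Sections~\ref{sec:model} and~\ref{sec:mechanism} recall the model and the mechanism. Section~\ref{sec:results} contains the results, with theorems numbered as in \citet{dixit2021}, and Section~\ref{sec:conclusions} concludes.

\section{The Model}
\label{sec:model}

There are flights, or \emph{movements}, $M=\{1,\dots,m\}$ and slots $S=\{1,\dots,n\}$. Slot $j$ has an integer capacity $C_j\geqslant1$; slots of capacity zero are discarded. An \emph{allocation} is a matrix $x\in\{0,1\}^{M\times S}$ with
\begin{equation}\label{eq:feasible}
\sum_{j\in S}x_{ij}\leqslant1\quad(i\in M),\qquad
\ell_j(x):=\sum_{i\in M}x_{ij}\leqslant C_j\quad(j\in S).
\end{equation}
We call $\ell_j$ the \emph{load} of slot $j$. Movement $i$ privately values slot $j$ at $v_{ij}\geqslant0$. If it pays $p_i$, its utility is $u_i=v_i(x)-p_i$, where $v_i(x)=\sum_j v_{ij}x_{ij}$.

Congestion is described by a unit cost $g\geqslant0$ and a parameter $\lambda\in[0,1]$. Slot $j$ has the \emph{threshold} $T_j=(1-\lambda)C_j$, and a load $t$ in it incurs the convex cost
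\[
\varphi_j(t)=g\max\{t-T_j,\,0\}.
\]
Each movement also has a public weight $\rho_i\geqslant0$, its remote city opportunity factor. \citet{dixit2021} compute it from the population and social progress index of the city served. We allow arbitrary nonnegative weights, and write $w_{ij}=\rho_iv_{ij}$.

\subsection{Desirable Properties}

A mechanism maps reported valuations to an allocation and payments.

\begin{definition}[Incentive Properties]
A mechanism is \emph{truthful in dominant strategies} if, whatever the others report, a true report maximizes a movement's utility. It is \emph{individually rational} if a true report always yields nonnegative utility.
\end{definition}

\begin{definition}[Strongly Polynomial]
An algorithm is \emph{strongly polynomial} if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and on rational input it uses space polynomial in the input length.
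\end{definition}

\section{The Mechanism}
\label{sec:mechanism}

\paragraph{Allocation} \ecats selects an allocation $A(v)$ that maximizes
\[
W(x)=\sum_{i\in M}\sum_{j\in S}w_{ij}x_{ij}-\sum_{j\in S}\varphi_j(\ell_j(x)).
\]
Ties are broken by a rule that sees the reports only through $w$; this matters only if some $\rho_i$ is zero. The \emph{linear relaxation} maximizes $W$ over all real $x\geqslant0$ that satisfy~\eqref{eq:feasible}.

\paragraph{Payment} Let $W_{-i}(x)=W(x)-\rho_iv_i(x)$, and let $h_i$ be the optimal value of the allocation problem with movement $i$ deleted. Neither the function $W_{-i}$ nor the number $h_i$ depends on $i$'s report. Movement $i$ pays nothing if $\rho_i=0$, and otherwise pays
\begin{equation}\label{eq:payment}
p_i=\frac{h_i-W_{-i}(A(v))}{\rho_i}.
\end{equation}

\section{Theoretical results}
\label{sec:results}

We begin with the incentive properties. Their proofs are the standard ones for affine maximizers, and are included in the appendix.

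\begin{theorem}\label{thm:truthful}
\ecats is truthful in dominant strategies.
\end{theorem}

\begin{theorem}\label{thm:rational}
\ecats satisfies individual rationality.
\end{theorem}

For the computational results, we place the rejected movements in a dummy slot $0$. It has unlimited capacity, no congestion cost, and values $w_{i0}=0$. Thus $x_{i0}=1-\sum_{j\in S}x_{ij}$.

\begin{definition}[Equilibrium]
An allocation with loads $\ell_j$, together with prices $\pi_0=0$ and $\pi_1,\dots,\pi_n\geqslant0$, is an \emph{equilibrium} if
\begin{itemize}
\item[\rm(E1)] each movement $k$ occupies a slot that maximizes its \emph{surplus} $w_{kj}-\pi_j$ over $j\in S\cup\{0\}$;
\item[\rm(E2)] for each $j\in S$, the load $\ell_j$ maximizes the \emph{profit} $\pi_jt-\varphi_j(t)$ over $t\in\{0,1,\dots,C_j\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:optimal}
An equilibrium allocation maximizes $W$ over all allocations. If every $T_j$ is an integer, it is also optimal for the linear relaxation.
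\end{lemma}

\begin{proof}
For every feasible $x$, integral or not, adding and subtracting the prices gives
\[
W(x)=\sum_{i\in M}\Big[\sum_{j=0}^{n}x_{ij}(w_{ij}-\pi_j)\Big]
+\sum_{j\in S}\Big[\pi_j\ell_j(x)-\varphi_j(\ell_j(x))\Big].
\]
A bracket of the first kind is an average of one movement's surpluses, so by (E1) the equilibrium allocation maximizes it. By (E2), it maximizes each bracket of the second kind over integer loads. If $T_j$ is an integer, real loads do no better: the profit is affine on $[0,T_j]$ and on $[T_j,C_j]$, so it attains its maximum at one of the integers $0,T_j,C_j$.
\end{proof}

The next lemma constructs an equilibrium, one movement at a time.

\begin{lemma}\label{lem:insert}
An equilibrium for movements $1,\dots,i-1$ can be turned into an equilibrium for movements $1,\dots,i$ in $O(n(m+n))$ operations.
\end{lemma}

\begin{proof}
\emph{Raising the prices.} We keep the allocation fixed and \emph{freeze} the slots one by one, starting with slot $0$. In each round, the prices of all unfrozen slots rise by the largest common amount, possibly zero, that preserves the equilibrium.

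Such a rise can tempt a movement only from an unfrozen slot to a frozen one. It can tempt an unfrozen slot only to a larger load, and since profit is concave it suffices to check $\ell_j+1$. So the rise is limited exactly by the following bounds on the unfrozen slots $j$:
\begin{align}
\pi_j&\leqslant \pi_{j'}+w_{kj}-w_{kj'}
&&\text{for each occupant $k$ of $j$ and each frozen $j'$,}\label{eq:move}\\
\pi_j&\leqslant\varphi_j(\ell_j+1)-\varphi_j(\ell_j)
&&\text{if }\ell_j<C_j.\label{eq:admit}
\end{align}
Every unfrozen slot has a bound: \eqref{eq:move} with $j'=0$ if it is occupied, and \eqref{eq:admit} if it is empty. The rise therefore ends with some bound tight. Record one tight bound and freeze its slot $j$. This bound involves only frozen prices, so it stays tight. After $n$ rounds, every slot in $S$ has a record: either one of its occupants is indifferent to moving to a slot frozen earlier, or the slot has room for one more movement and is indifferent to admitting it.

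\emph{Placing the newcomer.} Put $i$ in a slot $j\in S\cup\{0\}$ that maximizes its surplus. If $j$ has a record of type~\eqref{eq:move}, move the recorded occupant $k$ to $j'$, and repeat at $j'$. Each step leads to a slot frozen earlier, so no slot is visited twice, and we stop at slot $0$ or at a slot with a record of type~\eqref{eq:admit}. Every displaced movement keeps its surplus, so (E1) holds. Only the last slot changes its load, and it gains one movement. If it is not slot $0$, its record shows that capacity and (E2) are preserved.

\emph{Counting operations.} The right-hand sides of the bounds do not change as prices rise, so we store the least one for each unfrozen slot. Freezing a slot creates at most $m$ new bounds. Each of the $n$ rounds thus takes $O(m+n)$ operations, and placing $i$ takes $O(n)$.
\end{proof}

With no movements, zero prices form an equilibrium, because $\varphi_j(t)\geqslant0=\varphi_j(0)$. \emph{The algorithm} starts there and applies Lemma~\ref{lem:insert} for $i=1,\dots,m$, breaking all ties by index. It ends with an equilibrium for $M$, and the remaining theorems follow.

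\begin{theorem}\label{thm:integral}
If every $T_j$ is an integer, the linear relaxation has an integral optimal solution, and the algorithm finds one.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:optimal} to the final equilibrium.
\end{proof}

\citet{dixit2021} do not state the condition on $T_j$, but they use it, since total unimodularity gives integral optima for integral right-hand sides. The statement is false without it. Take $m=n=C_1=\rho_1=v_{11}=1$, $g=2$ and $\lambda=1/5$. The two allocations have values $0$ and $3/5$, whereas $x_{11}=4/5$ has value $4/5$. In such a case the relaxation yields no allocation at all. The next two theorems concern the allocation problem itself, and hold for all thresholds.

\begin{theorem}\label{thm:allocation}
The algorithm computes the allocation of \ecats in strongly polynomial time, with $O(mn(m+n))$ operations.
\end{theorem}

\begin{proof}
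Lemmas~\ref{lem:optimal} and~\ref{lem:insert} give optimality and the operation count. For the space bound, let $D$ be the product of the denominators of $g$, the $gT_j$ and the $w_{ij}$. Prices arise from these numbers by addition and subtraction, so they are multiples of $1/D$. By (E1), a slot $j$ with an occupant $k$ has price at most $w_{kj}$. By (E2), an empty slot has price at most $\varphi_j(1)\leqslant g$. Hence all prices, and with them all bounds and surpluses, have polynomial length.
\end{proof}

\begin{theorem}\label{thm:main}
A combinatorial strongly polynomial algorithm computes the allocation and all payments of \ecats, with $O(m^2n(m+n))$ operations.
\end{theorem}

\begin{proof}
Run the algorithm on $M$ to obtain $A(v)$, and on each $M\setminus\{i\}$ to obtain $h_i$. Then evaluate~\eqref{eq:payment}.
\end{proof}

\citet{dixit2021} remark that the congestion level may instead be any linear function of $x$. This case is covered too. Absorb the linear penalty into the $w_{ij}$ and set $\varphi_j=0$; neither lemma uses the sign of $w_{ij}$.

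\section{Conclusions}
\label{sec:conclusions}

The computational guarantees of \ecats have one source: when equilibrium prices are as high as they can be, every slot can take a newcomer at no loss to anybody. Repeating this step is the algorithm, and the final prices certify its output.

\subsection*{Limitations and Future Research Directions}
As in the original model, each movement asks for one slot and each slot has its own capacity. The displacement argument relies on both features. It does not address linked arrivals and departures or rolling capacity constraints, and it would be useful to know which such extensions still admit supporting prices.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:truthful}]
Fix a movement $i$, and compute $W$ from its true valuation and the reports of the others. Suppose that $i$'s report leads to the allocation $x$. If $\rho_i>0$, then~\eqref{eq:payment} gives
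\begin{equation}\label{eq:utility}
\rho_iu_i=\rho_iv_i(x)+W_{-i}(x)-h_i=W(x)-h_i.
\end{equation}
The report does not affect $h_i$, and a true report makes $x$ a maximizer of $W$. If $\rho_i=0$, the report affects neither the allocation nor $i$'s payment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
The number $h_i$ is the maximum of $W$ over the allocations that reject $i$. For $\rho_i>0$ and a true report, \eqref{eq:utility} therefore gives $\rho_iu_i=\max W-h_i\geqslant0$. If $\rho_i=0$, then $u_i=v_i(x)\geqslant0$.
\end{proof}

\end{document}
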